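# A short proof of the Newton and Bouligand differentiability results for convex functions in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=f_0\circ A$, where $A$ is a bounded linear operator between real normed spaces and $f_0$ is continuous and convex on an open convex set. We give a short proof of the results of Brokate and Ulbrich on such functions. Bouligand differentiability at a point is equivalent to norm upper semicontinuity of $\partial f$ there, in the $\varepsilon$-$\delta$ sense. It implies that the Newton and Bouligand remainders are at most $\omega(\|Ah\|)\|h\|$ with $\omega(0+)=0$, and it holds at every point if $A$ is compact. The proof uses neither interpolation theory nor weak star compactness. An integral identity shows that, conversely, $f$ is Bouligand differentiable wherever $\partial f$ is a Newton derivative of positive order. We also recover the results on parametric operators into $L^r$, $1\le r<\infty$, under integrable bounds, and construct measurable subgradients on separable spaces without a selection theorem.

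**AMS subject classifications.** 49J52, 46G05, 47H04, 49M15

**Key words.** convex function, Newton derivative, Bouligand derivative, compact operator, measurable selector

## 1. Introduction

Newton's method for a nonsmooth equation $F(x)=0$ converges superlinearly near a solution if $F$ has a Newton derivative there whose elements have uniformly bounded inverses. For a convex function, the obvious candidate for such a derivative is the subdifferential. In infinite dimensions it need not be one.

Brokate and Ulbrich [5] studied this question for convex functions and for operators of the form

$$(Fx)(p)=f(x,p). \tag{1.1}$$

All numbering and comparisons below refer to the preprint version of their paper. For a continuous convex function $f$ on an open convex subset of a Banach space, their main results are as follows.

- Bouligand differentiability is equivalent to norm upper semicontinuity of $\partial f$, and it makes $\partial f$ a Newton derivative (Propositions 3.7(i) and 3.12).
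- These properties hold if $f=f_0\circ A$ with $f_0$ continuous and convex and $A$ compact (Proposition 3.17).
- In that case the remainders are at most $\rho(\|h\|_0)\|h\|$, with $\rho(0+)=0$, if $A$ extends continuously to a larger Banach space $(X_0,\|\cdot\|_0)$ (Proposition 3.20).
- If $\partial f$ is a Newton derivative of positive order, then $f$ is Bouligand differentiable with the same order (Proposition 3.7(ii)).

Their proofs use separation of weak star compact sets, the subdifferential chain rule, compactness of the adjoint, subnets, real interpolation spaces and a compactness theorem for interpolated operators.

We obtain the first three statements together from one inequality, Lemma 3.2, without any of these tools. The idea is to measure the displacement of the base point by $\|Ah\|$ while measuring directions in the norm of $X$. The refined estimate then follows from Bouligand differentiability alone, and compactness is needed only to choose a finite $\varepsilon$-net. The fourth statement follows by differentiating a difference quotient. None of the proofs needs completeness of the spaces.

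Several ingredients come from earlier work. The equivalence in the first statement is due to Gregory [7]. The convexity inequalities in Lemma 3.2 and Theorem 3.3 appear, with $\|h\|$ in place of $\|Ah\|$, in the proof of [5, Proposition 3.12] and in [5, Remark 3.13]. Uniform convergence of the difference quotients of a directionally differentiable Lipschitz function on compact sets is classical, see [10]; Bachir [1] and Bachir, Flores and Tapia-García [2] study the related passage from Gâteaux to Fréchet differentiability under composition with an operator. Brokate [4] proved the refined estimate for the maximum functional on Hölder and Sobolev spaces. Christof and Wachsmuth [6, Theorem 2.12] combine convexity with compact embeddings and weak operator compactness to obtain Newton differentiability of pointwise convex operators, under reflexivity and separability assumptions. Their theorem does not address the refined estimate, and it covers operators that are not treated here.

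Section 2 fixes the definitions. Section 3 contains the main theorem and a short counterexample. Section 4 treats the operators (1.1). There we retain the dominated convergence argument of [5], which we do not simplify, and replace the selection theory on Suslin spaces by a direct construction.

## 2. Derivatives and a mean value inequality

Let $X,Z$ be real normed spaces, $U\subset X$ open and $F:U\to Z$. A mapping $G:U\rightrightarrows\mathcal L(X,Z)$ with nonempty values is a **Newton derivative** of $F$ at $x$ if

$$\sup_{L\in G(x+h)}\|F(x+h)-F(x)-Lh\|=o(\|h\|).$$

It has **order** $\alpha>0$ if the left side is $O(\|h\|^{1+\alpha})$. The function $F$ is **Bouligand differentiable** at $x$ if all one-sided directional derivatives $F'(x;h)$ exist and

$$\|F(x+h)-F(x)-F'(x;h)\|=o(\|h\|).$$

A mapping $\Psi:U\rightrightarrows X^*$ is **norm-usc** at $x$ if

$$\sup_{y^*\in\Psi(x+h)}\operatorname{dist}(y^*,\Psi(x))\to0\quad\text{as }h\to0. \tag{2.1}$$

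The following standard argument replaces the bisection in [5, Proposition 2.3]. It is needed only in Section 4.

**Lemma 2.1.** *Let $U$ be convex, and let $G$ be a Newton derivative of $F$ at every point of $U$, with all elements of norm at most $C$. Then $F$ is $C$-Lipschitz.*

*Proof.* At every $z\in U$ we have $\|F(z+h)-F(z)\|\le C\|h\|+o(\|h\|)$, so $F$ is continuous. Given $x,x+d\in U$ and $C'>C$, let $s$ be the largest $t\in[0,1]$ with $\|F(x+td)-F(x)\|\le C't\|d\|$. If $s<1$, the estimate at $z=x+sd$ and the triangle inequality produce a larger such $t$. Hence $s=1$. Now let $C'\downarrow C$. ∎

## 3. Convex functions

We use the following textbook facts. See [9, Chapter 1], where their proofs do not use completeness.

**Proposition 3.1.** *A continuous convex function $f$ on an open convex subset $U$ of a normed space $X$ is locally Lipschitz. At every $x\in U$, the function $f'(x;\cdot)$ exists, is continuous and sublinear, and satisfies $f'(x;h)\le f(x+h)-f(x)$ whenever $x+h\in U$. Moreover,*

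$$\partial f(x)=\{x^*\in X^*:\ x^*\le f'(x;\cdot)\}\neq\emptyset .$$

Let $X,Y$ be normed spaces, $A\in\mathcal L(X,Y)$, $V\subset Y$ open and convex, and $f_0:V\to\mathbb R$ continuous and convex. Throughout this section,

$$f=f_0\circ A,\qquad U=A^{-1}(V),\qquad x\in U. \tag{3.1}$$

The choice $A=\mathrm{id}$ gives an arbitrary continuous convex function. For $x+h\in U$, the Bouligand and Newton remainders are

$$r^B(h)=f(x+h)-f(x)-f'(x;h),\qquad r^N(h)=\sup_{y^*\in\partial f(x+h)}\big(\langle y^*,h\rangle-f(x+h)+f(x)\big).$$

By convexity, $r^B(h)$ and all terms in the supremum are nonnegative, so no absolute values are needed.

Choose $R,\Lambda>0$ such that the closed ball of radius $2R$ about $Ax$ lies in $V$ and $f_0$ is $\Lambda$-Lipschitz on it. For $t>0$ with $t\|A\|\le R$, and for $\delta\ge0$, put

$$\beta(t)=\sup_{\|k\|\le1}\frac{r^B(tk)}{t},\qquad 
\omega(\delta)=\sup\big\{\operatorname{dist}(y^*,\partial f(x)):\ x+h\in U,\ \|Ah\|\le\delta,\ y^*\in\partial f(x+h)\big\}.$$

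Then $f$ is Bouligand differentiable at $x$ exactly when $\beta(t)\to0$ as $t\downarrow0$. The function $\omega$ is nondecreasing, with values in $[0,\infty]$.

**The basic inequality.**

**Lemma 3.2.** *For $0\le\delta\le R$ and $t>0$ with $t\|A\|\le R$,*

$$\omega(\delta)\le\beta(t)+\frac{2\Lambda\delta}{t}. \tag{3.2}$$

*Proof.* Denote the right side by $\varepsilon$. Let $\|Ah\|\le\delta$, $y^*\in\partial f(x+h)$ and $\|k\|=1$. Then

$$t\langle y^*,k\rangle\le f(x+h+tk)-f(x+h)\le f(x+tk)-f(x)+2\Lambda\delta\le tf'(x;k)+t\varepsilon .$$

By homogeneity, $\langle y^*,k\rangle\le f'(x;k)+\varepsilon\|k\|$ for all $k\in X$.

Thus the linear functional $(k,k)\mapsto\langle y^*,k\rangle$ on the diagonal of $X\times X$ is dominated by the sublinear functional $(k,l)\mapsto f'(x;k)+\varepsilon\|l\|$. By Hahn–Banach it has a dominated linear extension $(k,l)\mapsto x^*(k)+z^*(l)$. Setting $l=0$, $k=0$ and $k=l$ in turn gives

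$$x^*\le f'(x;\cdot),\qquad \|z^*\|\le\varepsilon,\qquad x^*=y^*-z^*.$$

So $x^*\in\partial f(x)$ and $\|y^*-x^*\|\le\varepsilon$. ∎

**Theorem 3.3.** *In the situation (3.1), the following are equivalent:*

*(a) $f$ is Bouligand differentiable at $x$;*

*(b) $\omega(\delta)\to0$ as $\delta\downarrow0$;*

*(c) $\partial f$ is norm-usc at $x$.*

*If they hold, then $\partial f$ is a Newton derivative of $f$ at $x$, and*

$$r^B(h)+r^N(h)\le\omega(\|Ah\|)\,\|h\|\qquad\text{whenever }x+h\in U. \tag{3.3}$$

*If $A$ is compact, they hold at every $x\in U$.*

*Proof.* (a)⇒(b): Take $t=\sqrt\delta$ in (3.2).

(b)⇒(c): This follows from $\|Ah\|\le\|A\|\|h\|$.

(c)⇒(a): For $y^*\in X^*$ and $x^*\in\partial f(x)$ we have $\langle y^*,h\rangle-f'(x;h)\le\|y^*-x^*\|\|h\|$. Taking the infimum over $x^*$ gives

$$r^B(h)+r^N(h)=\sup_{y^*\in\partial f(x+h)}\langle y^*,h\rangle-f'(x;h)\le\|h\|\sup_{y^*\in\partial f(x+h)}\operatorname{dist}(y^*,\partial f(x)).$$

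This proves (3.3), and under (c) it shows that both remainders are $o(\|h\|)$.

Now let $A$ be compact and $\varepsilon>0$. Choose $k_1,\dots,k_m$ in the unit ball of $X$ such that every $Ak$ with $\|k\|\le1$ is within $\varepsilon$ of some $Ak_i$. For such $k$ and $k_i$, the difference quotients of $f$ at $x$ with step $t$ differ by at most $\Lambda\varepsilon$ whenever $t\|A\|\le R$. Hence so do their limits, and

$$\beta(t)\le\max_i\frac{r^B(tk_i)}{t}+2\Lambda\varepsilon .$$

The maximum tends to $0$ as $t\downarrow0$, by the definition of $f'(x;k_i)$. Since $\varepsilon$ is arbitrary, (a) holds. ∎

Theorem 3.3 contains Propositions 3.7(i), 3.12 and 3.17 of [5]. It also contains their Proposition 3.20. Indeed, if $A$ has a continuous linear extension $A_0:X_0\to Y$, then $\|Ah\|\le\|A_0\|\|h\|_0$. So (3.3) bounds both remainders by

$$\rho(\|h\|_0)\,\|h\|,\qquad \rho(\delta)=\omega(\|A_0\|\delta).$$

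By (3.2), $\rho$ is finite near $0$. The norm $\|h\|$ need not be small.

**From Newton to Bouligand differentiability.** The next identity is an exact, continuous version of the dyadic estimate in [5, Lemma 3.6]. It yields [5, Proposition 3.7(ii)].

**Proposition 3.4.** *Whenever $x+h\in U$,*

$$r^B(h)=\int_0^1\frac{r^N(th)}{t^2}\,dt. \tag{3.4}$$

*In particular, if $\alpha>0$ and $r^N(h)\le c\|h\|^{1+\alpha}$ near $0$, then $r^B(h)\le(c/\alpha)\|h\|^{1+\alpha}$ near $0$, so $f$ is Bouligand differentiable at $x$.*

*Proof.* The function $\varphi(t)=f(x+th)-f(x)$ is Lipschitz on $[0,1]$. At each $t\in(0,1)$ where it is differentiable, every $y^*\in\partial f(x+th)$ satisfies $\langle y^*,h\rangle=\varphi'(t)$. Hence, almost everywhere,

$$\frac{r^N(th)}{t^2}=\frac{t\varphi'(t)-\varphi(t)}{t^2}=\Big(\frac{\varphi(t)}t\Big)'.$$

Integrate over $[\varepsilon,1]$ and let $\varepsilon\downarrow0$, using $\varphi(\varepsilon)/\varepsilon\to f'(x;h)$ and monotone convergence. The last assertion follows from $\int_0^1t^{\alpha-1}dt=1/\alpha$. ∎

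Some condition on the rate is necessary, as shown in [5, Example 3.11]. Here is a shorter example. Its exponents are borrowed from the familiar function $\sum_k|x_k|^{1+1/k}$ on $\ell^1$, which is Gâteaux but not Fréchet differentiable at $0$.

**Example 3.5.** On $\ell^q$, $1\le q<\infty$, let

$$f(h)=\sup_{k\ge1}|h_k|^{1+1/k},\qquad x=0.$$

This function is convex and bounded on bounded sets, hence continuous. Since $h_k\to0$, we have $f(th)/t=\sup_kt^{1/k}|h_k|^{1+1/k}\to0$ as $t\downarrow0$. Thus $r^B=f$. At $h=2^{-k}e_k$, with $e_k$ the $k$-th unit vector, we get $r^B(h)=\|h\|/2$. So $f$ is not Bouligand differentiable at $0$.

On the other hand, $\langle y^*,h\rangle\le f(2h)-f(h)$ for $y^*\in\partial f(h)$, and $2^{1/k}-1\le1/k$. Therefore, for $0<\|h\|<1$,

$$r^N(h)\le f(2h)-2f(h)\le\sup_k\frac2k|h_k|^{1+1/k}\le2\|h\|\sup_{s>0}s\|h\|^s=\frac{2\|h\|}{e\,\big|\ln\|h\|\big|}.$$

So $\partial f$ is a Newton derivative at $0$. The logarithmic exponent is the borderline one: by (3.4), $r^N(h)=O(\|h\|\,|\ln\|h\||^{-\gamma})$ with $\gamma>1$ implies Bouligand differentiability.

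**Remark 3.6.** Condition (2.1) is the form of upper semicontinuity used in the proof of [5, Proposition 3.12]. The version with arbitrary open neighbourhoods of $\partial f(x)$, also stated in [5], implies (2.1) but cannot replace it in Theorem 3.3. For instance, $f(x)=\|x\|+\|x\|^2$ on $\ell^2$ is Bouligand differentiable at $0$, and $\partial f(0)$ is the closed unit ball. Yet the gradients $(1+2/n)e_n$ at the points $e_n/n$ form a closed set disjoint from that ball.

## 4. Parametric functions

Let $X,Z$ be normed spaces, $U\subset X$ open, $(P,\mathcal A,\pi)$ a measure space and $1\le r<\infty$. Consider $f:U\times P\to Z$ and a mapping $g:U\times P\rightrightarrows\mathcal L(X,Z)$ with nonempty values. Let $v:X\to[0,\infty)$ satisfy $v(h)\to0$ as $h\to0$. Following [5], we make three assumptions for every $x\in U$.

**(A1)** $f(x,\cdot)\in L^r(P,Z)$.

**(A2)** There are an open ball $N_x\subset U$ centred at $x$ and a function $C_x\in L^r(P)$ such that, for a.e. $p$, we have $\|M\|\le C_x(p)$ for all $y\in N_x$ and $M\in g(y,p)$.

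**(A3)** For each $p$ there is a nondecreasing $\rho_{x,p}:[0,\infty)\to[0,\infty]$ with $\rho_{x,p}(0+)=0$ such that

$$\|f(x+h,p)-f(x,p)-Mh\|\le\rho_{x,p}(v(h))\|h\|\qquad\text{for }x+h\in N_x,\ M\in g(x+h,p).$$

Define $F:U\to L^r(P,Z)$ by (1.1). Let $G(x)$ be the set of all $L\in\mathcal L(X,L^r(P,Z))$ such that, for every $d\in X$, we have $(Ld)(p)\in g(x,p)d$ for a.e. $p$.

The next result is Proposition 4.1 of [5]. The choices $v(h)=\|h\|$ and $v(h)=\|h\|_0$ give their Corollary 4.2.

**Proposition 4.1.** *Under (A1)–(A3), $F$ is locally Lipschitz. For each $x\in U$ there is a bounded nondecreasing $\rho_x$ with $\rho_x(0+)=0$ such that*

$$\|F(x+h)-Fx-Lh\|_{L^r}\le\rho_x(v(h))\|h\|\qquad\text{for }x+h\in N_x,\ L\in G(x+h). \tag{4.1}$$

*Thus $G$ is a Newton derivative of $F$ in $U$ whenever its values are nonempty.*

*Proof.* By (A2), (A3) and Lemma 2.1, $f(\cdot,p)$ is $C_x(p)$-Lipschitz on $N_x$ for a.e. $p$. Hence $F$ is $\|C_x\|_{L^r}$-Lipschitz there. For $h\ne0$ and $L$ as in (4.1), we have a.e.

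$$\frac{\|f(x+h,p)-f(x,p)-(Lh)(p)\|}{\|h\|}\le\min\{2C_x(p),\ \rho_{x,p}(v(h))\}. \tag{4.2}$$

Let $\rho_x(\delta)$ be the supremum of the $L^r$-norm of the left side over all such pairs $(h,L)$ with $v(h)\le\delta$, where $\sup\emptyset=0$. Then (4.1) holds, and $\rho_x\le2\|C_x\|_{L^r}$. Along any sequence of pairs with $v(h_n)\to0$, the left side of (4.2) tends to $0$ in $L^r$ by dominated convergence. Hence $\rho_x(0+)=0$. ∎

**The convex case.** Let $A$, $V$ and $U$ be as in (3.1), let $Z=\mathbb R$, and put

$$f(x,p)=f_0(Ax,p),\qquad g(x,p)=\partial_xf(x,p). \tag{4.3}$$

Here $f_0:V\times P\to\mathbb R$ is continuous and convex in its first argument and measurable in its second. Let $S_x$ be the set of measurable mappings $\xi:P\to(X^*,w^*)$ with $\xi(p)\in g(x,p)$ for all $p$.

The following statement implies [5, Proposition 4.5]. It needs no closure operation, and the measure need not be complete or $\sigma$-finite. The repeated directional differentiation in its proof is a known device, see [3, Section 3.1] and [8].

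**Proposition 4.2.** *In the situation (4.3), let $X$ be separable. Then*

$$g(x,p)=\{\xi(p):\xi\in S_x\}\qquad\text{for all }x\in U,\ p\in P.$$

*If (A2) holds, each $\xi\in S_x$ defines an element $L\in G(x)$ by $(Ld)(p)=\langle\xi(p),d\rangle$.*

*Proof.* Let $(u_n)_{n\ge1}$ be dense in $X$. For each $p$, define

$$s_0=f(\cdot,p)'(x;\cdot),\qquad s_n=s_{n-1}'(u_n;\cdot).$$

By Proposition 3.1 and induction, each $s_n$ is continuous and sublinear, and

$$-s_0(-k)\le s_n(k)\le s_{n-1}(u_n+k)-s_{n-1}(u_n)\le s_{n-1}(k).$$

Homogeneity gives $s_n(\pm u_n)=\pm s_{n-1}(u_n)$. The decreasing limit $s=\lim s_n$ is therefore finite, sublinear and dominated by $s_0$, hence continuous. Moreover,

$$0\le s(u_n)+s(-u_n)\le s_n(u_n)+s_n(-u_n)=0 .$$

By density, $s$ is odd and thus linear. So $\xi_0(p):=s$ belongs to $g(x,p)$.

For fixed $k$, the function $p\mapsto\langle\xi_0(p),k\rangle$ is measurable, since it arises from measurable functions by sequential limits of difference quotients. This implies that $\xi_0$ is weak star Borel measurable. Indeed, by separability the evaluations generate a $\sigma$-algebra on $X^*$ that contains each closed ball and a countable base of its weak star topology. Hence $\xi_0\in S_x$.

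Given $x^*\in g(x,p_0)$, the set

$$E=\{p:x^*\in g(x,p)\}=\bigcap_n\{p:\langle x^*,u_n\rangle\le f(\cdot,p)'(x;u_n)\}$$

is measurable and contains $p_0$. Put $\xi=x^*$ on $E$ and $\xi=\xi_0$ elsewhere. Then $\xi\in S_x$ and $\xi(p_0)=x^*$. The last assertion follows from $|\langle\xi(p),d\rangle|\le C_x(p)\|d\|$ a.e. ∎

**Corollary 4.3.** *In the situation (4.3), assume (A1) and (A2). Suppose that $A$ is compact or, more generally, that every $f(\cdot,p)$ is Bouligand differentiable in $U$. Then $F:U\to L^r(P)$ is Bouligand differentiable in $U$, with*

$$F'(x;h)(p)=f(\cdot,p)'(x;h).$$

*The estimate (4.1) holds with $v(h)=\|Ah\|$, and so does the corresponding estimate with $F'(x;h)$ in place of $Lh$. If $X$ is separable or $A$ is compact, then $G$ has nonempty values and is a Newton derivative of $F$ in $U$.*

*Proof.* Theorem 3.3 gives (A3) with $v(h)=\|Ah\|$, so Proposition 4.1 applies.

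The function $p\mapsto f(\cdot,p)'(x;h)$ is measurable and bounded a.e. by $C_x(p)\|h\|$. By (3.3), it satisfies (4.2) in place of $Lh$, so the same dominated convergence argument gives the Bouligand estimate. Replacing $h$ by $th$ and letting $t\downarrow0$ identifies this function as $F'(x;h)$.

If $X$ is separable or $A$ is compact, then $A(X)$ is separable. Apply the first assertion of Proposition 4.2 to the restriction of $f_0$ to $(V\cap A(X))\times P$. It yields a measurable selector $\eta$ of the subdifferential of this restriction at $Ax$. Then $\eta(p)\circ A\in g(x,p)$, and by (A2) the formula $(Ld)(p)=\langle\eta(p),Ad\rangle$ defines an element of $G(x)$. ∎

**Example 4.4.** Let $A$ be a compact embedding of $X$ into $C[a,b]$, let $P=[a,b]$ carry Lebesgue measure, and put $f_0(y,p)=\max_{a\le s\le p}y(s)$. Then (A1) and (A2) hold with $C_x=\|A\|$. By Corollary 4.3, the cumulated maximum $F:X\to L^r(a,b)$ is Newton and Bouligand differentiable for $1\le r<\infty$, with remainders at most $\rho_x(\|h\|_\infty)\|h\|_X$. This recovers [5, Example 4.6]; see also [4].
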